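# Short proofs for equilibria in linear service-providing markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap showed that in a fixed-ratio safe linear service-providing market, a fixed-ratio equilibrium can be computed in polynomial time if every strong component of the provider-customer digraph is a simple cycle. We give a short proof, consisting of one bisection per component and a final rounding by linear programming. It works whenever each strong component can be made acyclic by deleting at most one arc. For safe instances, this also answers their question about two agents and three services.

Their proof rests on an oracle algorithm that locates a fixed point of a cycle of interval-valued maps with closed graphs. We reprove that theorem with the same step bound, by reducing it to continuous functions. We also give short proofs of their results on fair prices, and on the existence and PPAD-completeness of equilibria in safe instances.

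## 1 Introduction

Linear service-providing markets come from the study of flow games. Agarwal and Ergun [2] considered alliances whose members pay each other for arc capacity, and Bernáth et al. [3] considered networks whose owners subcontract part of their routing. Király and Pap [9] placed both in one polyhedral model. They proved that equilibria exist in safe instances, that finding one is PPAD-complete, and that the problem is tractable when the strong components of the provider-customer digraph are simple cycles.

The algorithmic result and the fixed point theorem behind it have by far the longest proof in [9], and they are our main subject. The difficulty there is that an agent may have many best responses, so one has to compose set-valued maps. We avoid this twice. In the market, breaking ties lexicographically makes the best response a Lipschitz function. In the oracle setting, the finitely many answers that an algorithm sees could also have come from continuous functions.

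The main proofs are in Section 5, and the only earlier statements they need are Lemmas 3.1 and 3.2. The other theorems of [9] take little extra space, so we prove them too. No result of [9] is used.

### 1.1 Description of the model

There is a set $[n]=\{1,\dots,n\}$ of agents and a finite set $S$ of services. Agent $i$ can provide the services in $S^i$ and buy those in $T^i$; these sets may intersect. A strategy $w^i=(x^i,y^i,z^i)$ lists the amounts provided $x^i_s\ge0$ ($s\in S^i$), the amounts bought $y^i_s\ge 0$ ($s\in T^i$), and some auxiliary variables. We read $x^i_s$ as $0$ for $s\notin S^i$, and $y^i_s$ as $0$ for $s\notin T^i$. The strategies of $i$ form a non-empty polytope $P^i$, given by linear inequalities.

For $w\in P_\times=P^1\times\dots\times P^n$, total supply and total demand are
$$X(w)=\sum_i x^i,\qquad Y(w)=\sum_i y^i .$$
The social cost is $c^{\mathsf T}w$. Prices $p\in\mathbb R^S$ turn it into the modified cost
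$$c_p^{\mathsf T}w=c^{\mathsf T}w+p^{\mathsf T}(Y(w)-X(w)),$$
and $c_p^i$ denotes the block of $c_p$ that belongs to agent $i$.

All data are rational, $L$ is the input length, and $\|\cdot\|$ is the maximum norm. We use the standard facts that linear programs can be solved in polynomial time and have optimal values of polynomial encoding length [12].

### 1.2 Feasible solutions

A vector $w\in P_\times$ is *feasible* if $X(w)=Y(w)$. It is *socially optimal* if it minimizes $c$ among the feasible vectors. The instance is *safe* if $Y(P_\times)\subseteq X(P_\times)$.

In the fixed-ratio setting we are also given numbers $r^i_s\ge0$ ($s\in S^i$) with $\sum_{i:s\in S^i} r^i_s=1$. Agent $i$ must satisfy the *personal service equations* $x^i_s=r^i_sY_s(w)$ for $s\in S^i$. Collecting the variables of $i$ on the left, we write them as $\pi^i(w^i)=\lambda^i(w)$, where
$$\pi^i_s(w^i)=x^i_s-r^i_sy^i_s,\qquad \lambda^i_s(w)=r^i_s\sum_{j\ne i}y^j_s\qquad(s\in S^i).$$
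We call $\lambda^i(w)$ the *load* of $i$. Note that $\lambda^i$ is $n$-Lipschitz. The instance is *fixed-ratio safe* if $\lambda^i(P_\times)\subseteq\pi^i(P^i)$ for every $i$.

### 1.3 Relation to previous models

The one special case we need is the multiplayer multicommodity flow problem (MMFP) of [3]. Each agent has a directed network with arc costs and capacities, and demands that must be routed in it. Some arcs are *contractual*. Such an arc $a=uv$ has a price, a multiplier $\gamma_a$, and another agent as its provider. Sending $f$ units along $a$ creates a demand of $\gamma_af$ from $u$ to $v$ in the provider's network.

Each contractual arc is a service. The variable $y_a$ is the customer's flow on $a$, and $x_a$ is the amount served, which lies between $0$ and the capacity of $a$. The auxiliary variables describe the multicommodity flows. All ratios are $1$, and the two notions of safety agree.

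### 1.4 Definition of equilibrium and fairness

Fix the prices. A vector $w\in P_\times$ is a *fixed-ratio equilibrium* if, for every $i$, the strategy $w^i$ is an optimal solution of
$$\min\{(c^i_p)^{\mathsf T}u:\ u\in P^i,\ \pi^i(u)=\lambda^i(w)\}.$$
A feasible $w$ is a *collective equilibrium* if it minimizes $c_p$ over $\{u\in P_\times:X(u)=X(w)\}$. In MMFP both notions say that every agent routes its own and its contractual demands at minimum cost, payments included.

The prices $p$ are *fair* for a feasible $w$ if $w$ minimizes $c_p$ over all of $P_\times$.

### 1.5 Summary of the results

We keep the theorem numbers of [9].

**Theorem 1.1.** *If a feasible solution exists, one can compute in polynomial time prices $p$ that are fair for all socially optimal solutions. Suppose also that the $x$-variables have non-negative costs, and non-negative coefficients in all defining $\le$-inequalities other than $x\ge0$. Then $p_s<0$ implies that no socially optimal solution provides any of service $s$.*

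The sign condition on the coefficients is a standing assumption in [9]. We need it only here.

**Theorem 1.2.** *For any prices, a safe instance has a collective equilibrium.*

**Theorem 1.3.** *For any prices, a fixed-ratio safe instance has a fixed-ratio equilibrium.*

**Theorem 1.4.** *Finding an equilibrium of a safe MMFP instance with given prices is PPAD-complete. Hardness holds already for two agents.*

For the main theorem, let $D^*$ be the digraph on $[n]$ with one arc $ij$ for each $i\ne j$ and each $s\in S^i\cap T^j$. Thus arcs run from providers to customers, and they may be parallel.

**Theorem 1.5.** *Consider fixed-ratio safe instances with given prices in which every strong component of $D^*$ can be made acyclic by deleting at most one arc. In such instances a fixed-ratio equilibrium can be computed in polynomial time. This includes the case when the strong components are simple directed cycles.*

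The last case is the theorem of [9]. The wider statement also covers two agents with two services in one direction and one in the other, which is left open in [9, Section 6].

Finally, let $\varphi_1,\dots,\varphi_m$ be maps with closed graphs that assign a non-empty subinterval of $[0,1]$ to each point of $[0,1]$. A vector $x$ is *cyclically fixed* if $x_{i+1}\in\varphi_i(x_i)$ for all $i$, with indices taken modulo $m$. An *evaluation oracle* returns some element of $\varphi_i(t)$ when given $(i,t)$. As in [9], a repeated query is answered with the remembered value, and each query or arithmetic operation counts as one step.

**Theorem 1.6.** *Given an evaluation oracle for such maps and $0<\epsilon<1$, one can find, in $O(m^2\lceil\log_2(1/\epsilon)\rceil)$ steps, intervals $I_1,\dots,I_m\subseteq[0,1]$ of length at most $\epsilon$ whose product contains a cyclically fixed vector.*

Several of our ingredients are known.

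- From [9] we take the algorithm for Theorem 1.6, the treatment of strong components in reverse topological order, and the summation network of Section 4. Lemma 3.1(i) is a relative of their Proposition 3.2.
- Lemma 3.1 is a quantitative form of the lifting theorem of Walkup and Wets [13]. For lexicographic tie-breaking in parametric linear programs, see also [7].
- Rounding an almost fixed point by a linear program is a technique of Etessami and Yannakakis [5]. A general alternative for PPAD membership is given in [6].
- Binary search on one parameter was used to find exact equilibria of rank-1 games in [1].
- The passage from piecewise linear functions to a set-valued map follows Kakutani's proof of his theorem [8].

We know of no proofs of the algorithmic results other than those in [9]. There, Theorem 1.6 is proved by tracking oracle itineraries through iterated set-valued images, and by a further argument on nested intervals (Claims 5.2 and 5.3). It is then refined to an exact algorithm (Corollary 5.4), from which Theorem 1.5 is deduced. None of these steps is needed below, and our proofs of the two theorems are independent of each other.

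## 2 Existence of fair prices

*Proof of Theorem 1.1.* Consider the linear program $\min\{c^{\mathsf T}w:w\in P_\times,\ Y(w)-X(w)=0\}$, and let $\mu$ be its value. By duality, optimal multipliers $p$ of the equations satisfy $\min_{w\in P_\times}c_p^{\mathsf T}w=\mu$, and they can be computed in polynomial time. A socially optimal $w$ has $c_p^{\mathsf T}w=c^{\mathsf T}w=\mu$, so $p$ is fair for it.

Under the sign conditions, suppose that $p_s<0$ and that $x^i_s>0$ in such a $w$. Lowering $x^i_s$ keeps $w$ in $P_\times$ and strictly decreases the modified cost. This contradicts fairness. □

## 3 Existence of equilibrium in safe instances

Let $P\subseteq\mathbb R^d$ be a non-empty polytope, $\pi$ a linear map and $c$ a cost vector, all rational and of total encoding length $\ell$. Write $u\prec v$ if $(c^{\mathsf T}u,u_1,\dots,u_d)$ is lexicographically smaller than $(c^{\mathsf T}v,v_1,\dots,v_d)$.

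For $\xi\in\pi(P)$, let $\sigma(\xi)$ be the $\prec$-least point of the fibre $P\cap\pi^{-1}(\xi)$. It minimizes $c$ on the fibre. For rational $\xi$ it is computed in polynomial time by $d+1$ linear programs. The values of $\sigma$ will be called *selected* points.

**Lemma 3.1.**

(i) *If $w$ is selected, then so is every point of the smallest face of $P$ containing $w$.*

(ii) *At each $\xi$, the map $\sigma$ agrees with one of finitely many affine maps of encoding length $\mathrm{poly}(\ell)$. Moreover, $\sigma$ is $2^{\mathrm{poly}(\ell)}$-Lipschitz.*

*Proof.* (i) Let $u$ be a point of that face. Since $w$ lies in the relative interior of the face, $w=\theta u+(1-\theta)v$ for some $v\in P$ and $0<\theta\le1$. If the fibre of $u$ contained a point $u'\prec u$, then the fibre of $w$ would contain $\theta u'+(1-\theta)v\prec w$, which is impossible.

(ii) Let $F$ be a face consisting of selected points. Then $\pi$ is injective on $F$, and hence on its affine hull. So for $\xi\in\pi(F)$, the point $\sigma(\xi)$ is the unique solution of $\pi(w)=\xi$ together with the inequalities tight on $F$, written as equations. By Cramer's rule, $\sigma$ is given on $\pi(F)$ by an affine map of encoding length $\mathrm{poly}(\ell)$.

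By (i), these finitely many polytopes $\pi(F)$ cover $\pi(P)$. Any segment in $\pi(P)$ therefore splits into finitely many closed segments, on each of which $\sigma$ is one of these affine maps. This gives the Lipschitz bound. □

*Proof of Theorem 1.2.* Let $\sigma$ be the map for $(P_\times,X,c_p)$. By safety, $w\mapsto\sigma(Y(w))$ is defined on all of $P_\times$. It is continuous, so it has a fixed point $w$ by Brouwer's theorem. This point satisfies $X(w)=Y(w)$ and minimizes $c_p$ on its fibre. □

From now on $\sigma^i$ denotes the map for $(P^i,\pi^i,c^i_p)$, and "selected" refers to it.

*Proof of Theorem 1.3.* In a fixed-ratio safe instance,
$$B(w)=\big(\sigma^1(\lambda^1(w)),\dots,\sigma^n(\lambda^n(w))\big)$$
is a continuous map of $P_\times$ into itself. It has a fixed point by Brouwer's theorem, and every fixed point is a fixed-ratio equilibrium. □

For computation it is enough to satisfy the personal service equations approximately. Let
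$$\Delta(w)=\max_i\|\pi^i(w^i)-\lambda^i(w)\|.$$

**Lemma 3.2.** *There is a $\delta=2^{-\mathrm{poly}(L)}$ with the following property. Given a rational $w\in P_\times$ such that every $w^i$ is selected and $\Delta(w)\le\delta$, a fixed-ratio equilibrium can be computed in polynomial time.*

*Proof.* Let $F^i$ be the smallest face of $P^i$ containing $w^i$; it is obtained by turning the inequalities tight at $w^i$ into equations. Minimize $\Delta$ over $F^1\times\dots\times F^n$. This is a linear program of encoding length $\mathrm{poly}(L)$, whatever the encoding length of $w$. For a suitable $\delta=2^{-\mathrm{poly}(L)}$, its value is therefore either $0$ or greater than $\delta$. The point $w$ shows that the value is $0$.

An optimal solution thus satisfies all personal service equations. By Lemma 3.1(i) it consists of selected strategies, so it is a fixed-ratio equilibrium. □

## 4 PPAD-completeness

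We use two published results. As in [9], safety is a promise on the input.

**Theorem 4.1** ([5, Section 2]). *Suppose that each instance of a problem specifies a rational polytope by explicit inequalities, and a map $F$ of the polytope into itself. Suppose that $F$ is $2^{\mathrm{poly}(L)}$-Lipschitz and can be evaluated exactly at rational points in polynomial time. Then finding a rational $w$ with $\|F(w)-w\|\le\eta$, for $\eta>0$ given in binary, is in PPAD.*

**Theorem 4.2** ([4], with the symmetrization described in [11]). *Given a rational matrix $C\in[2,3]^{m\times m}$, it is PPAD-hard to find a probability vector $q$ such that $(Cq)_j=\min_k(Cq)_k$ whenever $q_j>0$.*

Such a $q$ is a symmetric Nash equilibrium of the symmetric game with cost matrix $C$. The range $[2,3]$ is obtained by shifting and scaling.

*Proof of Theorem 1.4.* For membership, apply Theorem 4.1 to $B$ with $\eta=\delta/n$, and let $v=B(w)$ for the resulting point $w$. Every $v^i$ is selected and satisfies $\pi^i(v^i)=\lambda^i(w)$. Hence $\Delta(v)\le n\|v-w\|\le\delta$, and Lemma 3.2 turns $v$ into an equilibrium.

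For hardness, take $C$ as in Theorem 4.2 and put $A=C-I$, whose entries $a_{ij}$ lie in $[1,3]$. It suffices to find a vector $f$ with
$$f_j=\max\{0,\,1-(Af)_j\}\qquad(j\in[m]).\tag{1}$$
Indeed, (1) gives $f\ge0$, $f\neq0$ and $(Cf)_j\ge1$, with equality when $f_j>0$. This is the complementarity form of an equilibrium [10], and $q=f/\sum_jf_j$ is a solution.

We build an instance with two agents and zero prices. The nodes are $u_{ij}$ for $0\le i\le m$, $j\in[m]$, and $v_j,v_j'$ for $j\in[m]$. For each $j$, agent 1 has a unit demand from $u_{0j}$ to $v'_j$ and the following arcs:

- a path $u_{0j},u_{1j},\dots,u_{mj},v_j$, whose arcs have cost $0$ and capacity $1$;
- a bypass $u_{0j}v'_j$ of cost $1$ and capacity $1$;
- two arcs from $v_j$ to $v'_j$, one of cost $0$ and capacity $1$, the other of cost $2$ and capacity $3m$. (One of them can be subdivided if parallel arcs are not allowed.)

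Each arc $u_{i-1,j}u_{ij}$ is contractual, with provider 2 and multiplier $a_{ij}$.

Agent 2 has no demands of its own. Its arcs are $u_{i-1,j}v_i$, $v_iv'_i$ and $v'_iu_{ij}$ for $i,j\in[m]$, all of cost $0$ and capacity $3m$. Each arc $v_iv_i'$ is contractual, with provider 1 and multiplier $1$.

Both networks are acyclic. The instance is safe: the demands on agent 2 have size at most $3$, and at most $m$ of them use any one arc. Agent 1 can use the bypasses for its own demands and the arcs of cost $2$ for the contractual ones.

In an equilibrium, let $f_j$ be the flow of agent 1 on its $j$-th path. The only path of agent 2 from $u_{i-1,j}$ to $u_{ij}$ passes through $v_iv'_i$. So agent 1 receives the demand $d_i=(Af)_i$ from $v_i$ to $v_i'$. With $d$ fixed, the cheapest routing of agent 1 that sends $\tau\in[0,1]$ along the $j$-th path costs
$$1-\tau+2\max\{0,\tau+d_j-1\}$$
in the $j$-th part of the network. The unique minimizer is $\tau=\max\{0,1-d_j\}$, so (1) holds. □

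## 5 Polynomially solvable cases

Both algorithms use ordinary bisection. Let $G$ map a closed interval into itself, and start with $[a,b]$ equal to that interval. Evaluate $G$ at the midpoint $t$. Put $a=t$ if $G(t)\ge t$, and $b=t$ otherwise. Each such step halves the interval and preserves
$$G(a)\ge a,\qquad G(b)\le b.\tag{2}$$

We begin with the oracle theorem. The idea is that, by (2), forcing a coordinate into $[a,b]$ creates no new cyclically fixed vectors when the maps are single-valued.

*Proof of Theorem 1.6.* Let $f_i(t)\in\varphi_i(t)$ be the answer of the oracle to $(i,t)$. At points that are never queried, choose $f_i(t)\in\varphi_i(t)$ arbitrarily. Start with $g_i=f_i$ for all $i$, and do the following for $i=1,\dots,m$.

1. Let $G=g_{i-1}\circ\dots\circ g_{i+1}\circ g_i$ be the composition once around the cycle. Bisect $[0,1]$ for $G$ until $b-a\le\epsilon$, and put $I_i=[a,b]$.
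2. Replace $g_{i-1}$ by $\kappa_i\circ g_{i-1}$, where $\kappa_i(t)$ is the point of $I_i$ nearest to $t$.

There are $m\lceil\log_2(1/\epsilon)\rceil$ halvings in all, each taking $O(m)$ steps.

*Suppose first that the $f_i$ are continuous.* The final $g_i$ are then continuous, so their composition around the cycle has a fixed point by the intermediate value theorem. This gives a vector $x$ that is cyclically fixed for the final $g_i$. It lies in $I_1\times\dots\times I_m$, because the final $g_{i-1}$ takes its values in $I_i$.

Now undo the replacements, last one first. If $x$ is cyclically fixed after round $i$, then $x_i=\kappa_i(G(x_i))$ for the map $G$ of that round. If $G(x_i)<a$, then $x_i=a$, contradicting (2). In the same way, $G(x_i)>b$ is impossible. So $\kappa_i$ does not move $G(x_i)$, and $x$ was cyclically fixed before round $i$ too. Hence $x$ is cyclically fixed for $f_1,\dots,f_m$.

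*In general,* let $Q$ be the finite set of points queried during the run. Let $f_i^N$ agree with $f_i$ on $Q\cup\{0,\frac1N,\dots,1\}$ and be linear between consecutive points of this set. On the continuous functions $f^N_1,\dots,f^N_m$, the algorithm asks the same questions, receives the same answers and returns the same intervals. By the first case, these functions have a cyclically fixed vector $x^N\in I_1\times\dots\times I_m$.

Choose consecutive interpolation points $u_i^N\le x_i^N\le v_i^N$. Then $x^N_{i+1}$ lies between $f_i(u_i^N)$ and $f_i(v_i^N)$. Pass to a subsequence along which, for all $i$,
$$x^N\to x,\qquad f_i(u^N_i)\to\alpha_i,\qquad f_i(v_i^N)\to\beta_i .$$
Both $u_i^N$ and $v_i^N$ tend to $x_i$, so $\alpha_i,\beta_i\in\varphi_i(x_i)$ because the graph is closed. The point $x_{i+1}$ lies between $\alpha_i$ and $\beta_i$, and hence in the interval $\varphi_i(x_i)$. Thus $x$ is cyclically fixed, and it belongs to $I_1\times\dots\times I_m$. □

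In the market a single bisection per component is enough, since Lemma 3.2 removes the remaining error.

*Proof of Theorem 1.5.* By Lemma 3.2, it suffices to find selected strategies with $\Delta(w)\le\delta$. Let $K=2^{\mathrm{poly}(L)}$ be a common Lipschitz constant of the maps $\sigma^j$.

We maintain a vector $w\in P_\times$, initially arbitrary. To *update* agent $j$ means to replace $w^j$ by $\sigma^j(\lambda^j(w))$; this is possible by fixed-ratio safety. The load of $j$ involves only the variables $y^k_s$ that correspond to arcs leaving $j$. We process the strong components so that each comes after all components entered by its outgoing arcs. The loads in a finished component then never change again.

If the component is a single agent, we update that agent, and its equations hold exactly.

Otherwise, let $e=ik$ be an arc whose deletion makes the component acyclic, and let $s$ be its service. Order the agents of the component so that the head of each arc other than $e$ precedes its tail. The component contains a path from $k$ to $i$, which avoids $e$. Hence $i$ precedes $k$. Also, $e$ is the only arc from $i$ to $k$, since a second one would close a cycle avoiding $e$.

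Let $J$ be the range of $y^k_s$ on $P^k$. For $t\in J$, define the *sweep from $t$*: give $k$ any strategy with $y^k_s=t$, and then update the agents of the component in the chosen order. Let $G(t)\in J$ be the final value of $y^k_s$.

Each update reads only $t$, strategies computed earlier in the sweep, and strategies of finished components. So the outcome is a function of $t$, and by induction the $h$-th strategy computed is $(nK)^h$-Lipschitz in $t$. In particular, $G$ is $\Lambda$-Lipschitz for $\Lambda=(nK)^n$.

After the sweep, all personal service equations of the component hold, except possibly that of agent $i$ for service $s$. This agent responded to $t$ but now faces $G(t)$, so the error is at most $|G(t)-t|$.

Bisect $J$ for $G$ until $b-a\le\delta/(\Lambda+1)$. By (2),
$$0\le G(a)-a\le G(a)-G(b)+b-a\le(\Lambda+1)(b-a)\le\delta .$$
We finish the component with the sweep from $a$. When all components are finished, every strategy is selected and $\Delta(w)\le\delta$.

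It remains to check the running time. The quantities $J$, $\Lambda$ and $\delta$ depend only on the input and have encoding length $\mathrm{poly}(L)$. So there are polynomially many sweeps, each from a point of encoding length $\mathrm{poly}(L)$. Every strategy computed arises from at most $n$ such points, one per component, through at most $n$ updates. By Lemma 3.1(ii), an update applies an affine map of encoding length $\mathrm{poly}(L)$, so it multiplies the common denominator by at most $2^{\mathrm{poly}(L)}$. The coordinates are bounded by $2^{\mathrm{poly}(L)}$ because they belong to points of $P_\times$. Hence all numbers have polynomial length, and every update takes polynomial time. □

## 6 Open questions

A strong component with at most three arcs can be made acyclic by deleting at most one of them. So Theorem 1.5 covers all fixed-ratio safe instances with three services, each having one provider and one customer. The question of [9] about an arbitrary constant number of services is not settled by our argument. The first case it misses has two agents and two services in each direction, where the sweep becomes a map of a polygon into itself.

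We also do not know whether the quadratic dependence on $m$ in Theorem 1.6 is necessary.
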